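# OPTIMAL RANK WEIGHTS FOR THE ONE-SIDED STRONG LAW OF LARGE NUMBERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Phi$ be a continuous doubling function for which $\Phi(x)/x$ increases to infinity, however slowly. Explicit weights, depending only on $\Phi$ and on ranks, are given under which the averages of i.i.d. integrable observations with $E\Phi(X^+)<\infty$ converge almost surely to the mean, eventually from above. The weights displace a mass of order $\sqrt{\log\log n/n}+\Phi^{-1}(n)/n$, and this order cannot be lowered. For distributions bounded below, a condition of the form $E\Phi(X^+)<\infty$ is necessary for any nonnegative rank weights that are $O(1/n)$ and asymptotically uniform. Among weights that increase with rank, those that are one-sided under a moment of order $1+\gamma$ are characterized for each $\gamma>0$. Among increasing weights that are one-sided for all distributions of finite variance, the least iterated-logarithm constant is $\sigma+\int\sqrt{F(1-F)}\,dx$, and one choice of weights attains it for all such $F$.

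*AMS subject classifications.* Primary 60F15; secondary 62G30.

*Key words and phrases.* One-sided strong laws, order statistics, law of the iterated logarithm, stochastic dominance.

## 0. Introduction

The sample mean of a nondegenerate integrable distribution falls below the true mean $\mu$ infinitely often. Gilat and Hill (1992, Theorem 2.2) showed that weighting by rank can prevent this: if $E|X|^{1+\gamma}<\infty$ and $2<\alpha<\min\{2+\gamma/(1+\gamma),5/2\}$, then

$$\sum_{i=1}^n\Big(\frac1n-\frac{n+1}{2n^\alpha}+\frac{i}{n^\alpha}\Big)X_{i:n} \tag{1}$$

converges almost surely to $\mu$, eventually from above. Their hypothesis restricts both tails, and the excess of (1) over $\mu$ has order $n^{2-\alpha}$, which is larger than $n^{-1/2}$ by a power of $n$.

The purpose of this paper is to determine how far the hypothesis and the excess can be reduced. The main result, Theorem 2.2, assumes only a first moment on the left and $E\Phi(X^+)<\infty$ on the right, where $\Phi$ is a prescribed doubling function that may be arbitrarily close to linear. Its conclusion is also stronger: from some time on, the weighted empirical distribution dominates $F$ for all nondecreasing concave functions at once. Three converse results accompany it.

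- For distributions bounded below, and weights that are $O(1/n)$ and asymptotically uniform, some condition $E\Phi(X^+)<\infty$ is necessary.
- The order of the mass displaced by the new weights cannot be lowered.
- For $\Phi(x)=x^2$, the new weights have the least iterated-logarithm constant, at every distribution of finite variance, among increasing weights that are one-sided for all such distributions.

The increasing weights that can replace those of (1) are also characterized for each $\gamma>0$. For $\gamma\ge1$ it is necessary and sufficient that they work for coin tossing with every bias.

Aaronson et al. (1996) extended the strong law for order statistics behind (1) to ergodic sequences. Hill and Mann (2000) studied further rank-weighted empirical distributions, including some that dominate the classical one. The idea of integrating a band for $F$ to bound a mean is due to Anderson (1969), for bounded variables. For variables with a known bound on one side, van Parys and Zwart (2025) obtain one-sided estimates that allow a heavy tail on the other side. Van Parys and Zwart (2026) treat nearly linear moment functions when a numerical bound on the moment is given. Here no bound on the support or on a moment is known, and the weights use ranks only. That no estimator converges from above for *all* integrable distributions follows from the work of Dembo and Peres (1994) on testing means.

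Section 1 constructs a band for the uniform empirical distribution function, and Section 2 derives the one-sided strong law from it. Section 3 shows the sharpness of the moment condition and of the rate. Section 4 contains the characterization and the best constant.

In what follows $X,X_1,X_2,\dots$ are i.i.d. with distribution function $F$, mean $\mu$ and variance $\sigma^2\le\infty$. The first $n$ observations have average $\bar X_n$, empirical distribution function $F_n$ and order statistics $X_{1:n}\le\dots\le X_{n:n}$. As in Gilat and Hill (1992), $t_n\to_+t$ means that $t_n\to t$ and $t_n\ge t$ for all large $n$. The unit mass at $y$ is $\delta_y$, and

$$\ell_n=\log\log(n\vee16),\qquad r_n=\sqrt{2\ell_n/n},\qquad s(u)=\sqrt{u(1-u)},$$

$$\Lambda=\int_{\mathbb R}s(F(x))\,dx,\qquad \Delta=\int_{\mathbb R}s(F(x))^2\,dx .$$

## 1. A one-sided band for the uniform empirical distribution function

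Let $\Gamma_n$ be the empirical distribution function of the first $n$ terms of an i.i.d. sequence $U_1,U_2,\dots$, uniform on $(0,1)$. Put

$$\eta_n=\ell_n^{-1/4},\qquad b_n(v)=r_n\min\{11s(v),\ s(v)+\eta_n\},$$

$$\tau_n=\sup\{t\in[0,1]:1-\Gamma_n(1-t)<t/2\},\qquad \sup\varnothing=0 .$$

The theorem of this section is related to the weighted laws of the iterated logarithm of James (1975) and Csáki (1977), and to the bands of Dümbgen and Wellner (2014) and Howard and Ramdas (2022). The martingale and grid arguments are those of that literature. What is needed below is a concave band that covers the whole left tail and has the exact constant in the interior.

**THEOREM 1.1.** (i) *For all $m\ge1$ and $t>0$, $P(\sup_{n\ge m}\tau_n>t/m)\le4e^{-t/8}$.*

(ii) *Almost surely, for all large $n$, $\tau_n\le105r_n^2$, and for every $u\in[0,1-\tau_n)$ the value $v=\Gamma_n(u)$ satisfies*

$$v-u\le\min\{v,\ 1-v,\ b_n(v)\}. \tag{2}$$

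For $u,v\in(0,1)$, let

$$K(v,u)=v\log\frac vu+(1-v)\log\frac{1-v}{1-u}=\int_u^v\frac{v-t}{t(1-t)}\,dt .$$

The integral form gives

$$K(v,u)\ge\frac{(v-u)^2}{2\max s^2},\qquad K(v,u)\ge\int_u^v\big(\sqrt{v/t}-1\big)\,dt=(\sqrt v-\sqrt u)^2, \tag{3}$$

where the maximum is taken between $u$ and $v$.

**LEMMA 1.2.** *If $0<a<v<1$, then*

$$P\big(\Gamma_n(u)/u>v/a\ \text{ for some }n\ge m,\ u\in[a,1]\big)\le4e^{-mK(v,a)}.$$

*If $0<v<a<1$, the same bound holds with $<$ in place of $>$.*

(The first event is empty if $v\ge1$, and the second if $v\le0$.)

**PROOF.** For real $\theta$, let $Y_n=\sup_{u\ge a}\exp(\theta\Gamma_n(u)/u)$. Each $\Gamma_n(u)$ is a reverse martingale in $n$ for the exchangeable filtration. Hence $Y_n$ is a reverse submartingale, and $P(\sup_{n\ge m}Y_n\ge y)\le EY_m/y$.

Also $\Gamma_m(u)/u$ is a reverse martingale in $u$. Doob's $L^2$ inequality, applied to $\exp(\theta\Gamma_m(u)/(2u))$, gives $EY_m\le4E\exp(\theta\Gamma_m(a)/a)$. Take $y=e^{\theta v/a}$ and optimize over $\theta>0$, respectively $\theta<0$, as in Chernoff's binomial bound. □

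**PROOF OF THEOREM 1.1.** For (i), we may assume $a=t/m<1$. The quantity $1-\Gamma_n(1-z)$ is the left limit at $z$ of the empirical distribution function of the $1-U_i$. Apply Lemma 1.2 to these variables with $v=a/2$, and note that $K(a/2,a)\ge a/8$ by (3).

For (ii), we first show that almost surely, for all large $n$ and all $u\in[0,1]$,

$$\big|\sqrt{\Gamma_n(u)}-\sqrt u\big|\le3r_n,\qquad \big|\sqrt{1-\Gamma_n(u)}-\sqrt{1-u}\big|\le3r_n. \tag{4}$$

Let $m=2^k$ and $h=\sqrt{\ell_m/m}$. There are at most $k$ numbers $a=2^jh^2<1$ with $j\ge0$. For each, apply Lemma 1.2 with $v=(\sqrt a+2h)^2$ and with $v=((\sqrt a-2h)^+)^2$. By (3), the exceptional events have total probability at most $8ke^{-4\ell_m}=O(k^{-3})$. Outside them, for $n\ge m$ and $u\in[a,2a]\cap[0,1]$,

$$\big|\sqrt{\Gamma_n(u)}-\sqrt u\big|\le2h\sqrt{u/a}\le3h .$$

For $u<h^2$, both square roots lie in $[0,3h]$ by monotonicity. Since $h\le r_n$ for $m\le n<2m$, the Borel–Cantelli lemma gives the first half of (4). The second follows by reflection.

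Next we show that almost surely, for all large $n$,

$$\Gamma_n(u)-u\le r_n\big(s(u)+\eta_n/2\big)\qquad\text{for all }u\in[\eta_n^2/200,\,1]. \tag{5}$$

For large $k$, write $\ell=\ell_{2^k}$, $\eta=\ell^{-1/4}$ and $N=\lceil\ell\rceil$. Consider the grid points $m=\lceil2^k(1+i/N)\rceil$, $0\le i<N$, and $a=j/N$, $1\le j<N$. For each pair set $t=\sqrt{2\ell/m}\,(s(a)+\eta/4)$. We have $|s(x)-s(y)|\le\sqrt{|x-y|}$, $s\le1/2$, and $\sqrt t=o(\eta)$ uniformly over the grid. Thus (3) yields, for large $k$,

$$mK(a+t,a)\ge\ell\Big(\frac{s(a)+\eta/4}{s(a)+\sqrt t}\Big)^2\ge\ell(1+\eta/2).$$

The bound $4N^2\exp(-\ell-\ell^{3/4}/2)$ is summable in $k$, because $\ell=\log(k\log2)$. By Lemma 1.2, almost surely for all large $k$ and all grid pairs,

$$\Gamma_n(u)-u\le tu/a\qquad(n\ge m,\ u\ge a).$$

Given $2^k\le n<2^{k+1}$ and $u$ as in (5), take the largest grid points $m\le n$ and $a\le u$. Then $n/m\le1+\eta^4$, $u/a=1+O(\eta^2)$ and $|s(u)-s(a)|\le\eta^2$. Therefore $tu/a\le r_n(s(u)+\eta/4+O(\eta^2))$. This proves (5), since $\eta_n\sim\eta$.

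Now let $n$ be large. By (4), every $t$ in the set defining $\tau_n$ satisfies $\sqrt t-3r_n<\sqrt{t/2}$, so $\tau_n\le105r_n^2$.

To prove (2), assume $v>u$. Clearly $v-u\le v$. Since $1-u>\tau_n$, we have $1-u\le2(1-v)$, which says that $v-u\le1-v$. The two halves of (4) then give $v-u\le6r_n\sqrt v$ and $v-u\le3(1+\sqrt2)r_n\sqrt{1-v}$. Hence

$$v-u\le3(2+\sqrt2)\,r_ns(v)\le11r_ns(v).$$

This settles the case $s(v)\le\eta_n/10$. Otherwise $u\ge v-6r_n\ge\eta_n^2/200$ and $s(u)\le s(v)+\sqrt{6r_n}\le s(v)+\eta_n/2$. Then (5) gives $v-u\le r_n(s(v)+\eta_n)$. □

## 2. A one-sided strong law under a condition on the right tail

**DEFINITION.** An *array* is a family of nonrandom numbers $w_{i,n}\ge0$, $1\le i\le n$, with $\sum_iw_{i,n}=1$ for each $n$. Write

$$L_n=\sum_{i=1}^nw_{i,n}X_{i:n},\qquad d_n(j/n)=\frac jn-\sum_{i\le j}w_{i,n}\quad(0\le j\le n).$$

Extend $d_n$ to $[0,1]$ by linear interpolation, and let $\|d_n\|=\max|d_n|$, the *displaced mass*. The array is

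- *increasing* if $w_{1,n}\le\dots\le w_{n,n}$ for each $n$, that is, if each $d_n$ is concave;
- *regular* if $\sup_{i,n}nw_{i,n}<\infty$ and $\|d_n\|\to0$;
- *one-sided for $F$* if $F$ has finite mean and, almost surely, $L_n\ge\mu$ for all large $n$.

The measure $\sum_iw_{i,n}\delta_{X_{i:n}}$ has distribution function $G_n=F_n-d_n(F_n)$, so

$$L_n-\bar X_n=\int_{\mathbb R}d_n(F_n(x))\,dx. \tag{6}$$

If $nw_{i,n}\le C$, then $|d_n(v)|\le C\min\{v,1-v\}$, and for every $y>0$,

$$|L_n-\bar X_n|\le2y\|d_n\|+\frac Cn\sum_{i=1}^n(|X_i|-y)^+ .$$

Thus a regular array gives $L_n\to\mu$ a.s. for every integrable $X$, and it is one-sided for $F$ exactly when $L_n\to_+\mu$ a.s. The array in (1) is increasing and regular, with $d_n(v)=\frac12n^{2-\alpha}v(1-v)$ at the points $v=j/n$.

**DEFINITION.** A *gauge* is a continuous function $\Phi$ on $[0,\infty)$ with $\Phi(0)=0$, such that $\Phi(x)/x$ is positive, nondecreasing and unbounded for $x>0$, and $\Phi(2x)\le C\Phi(x)$ for some constant $C$.

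Examples are $x^{1+\gamma}$, $x\log(e+x)$ and $x\log\log(e^e+x)$. With $\rho=\log_2C$, the doubling condition gives

$$\Phi(\lambda x)\le C\lambda^\rho\Phi(x)\qquad(\lambda\ge1). \tag{7}$$

It also shows that the condition $E\Phi(X^+)<\infty$ is unaffected by translating $X$.

Theorem 1.1 leaves the top fraction $\tau_n$ of the distribution uncovered. The following lemma bounds the resulting loss, with no iterated-logarithm factor.

**LEMMA 2.1.** *If $\Phi$ is a gauge and $E\Phi(X^+)<\infty$, then*

$$\int_0^\infty\min\{\tau_n,1-F(x)\}\,dx=o\big(\Phi^{-1}(n)/n\big)\quad a.s.$$

**PROOF.** Put

$$a_k=\Phi^{-1}(2^k),\qquad q_k=\inf\{y\ge0:P(X>y)\le2^{-k}\},\qquad t_k=2^k\sup_{n\ge2^k}\tau_n .$$

For $2^k\le n<2^{k+1}$, the integral is at most $2^{-k}t_kq_k+E(X-q_k)^+$, while $2^{-k}a_k\le2\Phi^{-1}(n)/n$. It suffices to show that both terms are $o(2^{-k}a_k)$.

Integrating the quantile function of $\Phi(X^+)$ over dyadic intervals gives

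$$\sum_k2^{-k}\Phi(q_k)\le2E\Phi(X^+)<\infty .$$

So $q_k\le a_k$ for large $k$, and then $(q_k/a_k)^\rho\le C2^{-k}\Phi(q_k)$ by (7). Theorem 1.1(i) gives $\sup_kEt_k^\rho<\infty$. Hence $\sum_kE(t_kq_k/a_k)^\rho<\infty$, and $t_kq_k/a_k\to0$ a.s.

For the second term, fix $\theta\in(0,1)$. Since $\Phi(x)/x$ is nondecreasing,

$$E(X-q_k)^+\le\theta a_k2^{-k}+\frac{\theta a_k}{\Phi(\theta a_k)}E\big[\Phi(X^+);X>\theta a_k\big].$$

By (7), $\Phi(\theta a_k)\ge C^{-1}\theta^\rho2^k$. The right side is therefore $(\theta+o(1))2^{-k}a_k$, and $\theta$ is arbitrary. □

We can now state the main result.

**THEOREM 2.2.** *Let $\Phi$ be a gauge, let $c>0$, and put $\varepsilon_n=c\,\Phi^{-1}(n)/n$. Define*

$$D_n(v)=\min\{v,\ 1-v,\ b_n(v)+\varepsilon_nv(1-v)\},\qquad w_{i,n}=\frac1n+D_n\Big(\frac{i-1}n\Big)-D_n\Big(\frac in\Big). \tag{8}$$

*This is an increasing regular array, with $w_{i,n}\le2/n$ and $\|d_n\|\le(\frac12+\eta_n)r_n+\frac14\varepsilon_n$. If $EX^-<\infty$ and $E\Phi(X^+)<\infty$, then almost surely:*

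(i) $L_n\to_+\mu$;

(ii) *there is a finite $N$ such that, for all $n\ge N$ and all nondecreasing concave $f:\mathbb R\to\mathbb R$,*

$$\sum_{i=1}^nw_{i,n}f(X_{i:n})\ge Ef(X);$$

(iii) *if also $\Lambda<\infty$, then $L_n=\bar X_n+\Lambda r_n+\Delta\varepsilon_n+o(r_n+\varepsilon_n)$.*

**PROOF.** The function $D_n$ is concave and $0\le D_n(v)\le\min\{v,1-v\}$, so its slopes lie in $[-1,1]$. It agrees with $d_n$ at the points $j/n$, and $\varepsilon_n\to0$. The assertions about the array follow, and in particular $L_n\to\mu$ a.s.

For the rest, we may suppose that $X$ is nondegenerate. We may also take $X_i=F^{-1}(U_i)$, where $F^{-1}$ is the left-continuous inverse, so that $F_n=\Gamma_n\circ F$.

(i) and (ii). After a translation, there is $x_0<0$ with $0<F(x_0)\le F(0)<1$. Fix an outcome for which Theorem 1.1(ii), Lemma 2.1 and the Glivenko–Cantelli theorem hold. Let $n$ be large, so that in particular $\tau_n<1-F(0)$. Write $u=F(x)$ and $v=F_n(x)$.

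If $1-F(x)>\tau_n$, then (2) gives

$$F(x)-G_n(x)=u-v+D_n(v)\ge D_n(v)-\min\{v,1-v,b_n(v)\}\ge0. \tag{9}$$

On $[x_0,0]$, the value $v$ stays bounded away from $0$ and $1$. There the minima in (8) and (9) are attained by their third terms, so $F-G_n\ge\varepsilon_nv(1-v)$. Thus

$$\int_{x_0}^0(F-G_n)\,dx\ge c_1\varepsilon_n$$

for a constant $c_1>0$ depending only on $F$.

If instead $1-F(x)\le\tau_n$, then $x>0$ and

$$G_n(x)-F(x)\le1-F(x)=\min\{\tau_n,1-F(x)\}.$$

By Lemma 2.1, the positive part of $G_n-F$ therefore has integral $o(\varepsilon_n)$, and it vanishes on $(-\infty,0]$. It follows that for all large $n$, simultaneously for all real $y$,

$$\sum_iw_{i,n}(X_{i:n}\wedge y)-E(X\wedge y)=\int_{-\infty}^y(F-G_n)\,dx\ge0. \tag{10}$$

Letting $y\to\infty$ gives $L_n\ge\mu$, which proves (i).

Given $f$ as in (ii), let $g$ be the minimum of supporting lines of $f$ at $X_1,\dots,X_n$. Then $g\ge f$, with equality at the observations. Moreover $g$ is a constant plus a finite nonnegative combination of $x$ and functions $x\wedge y$. By (10) and its limiting case,

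$$\sum_iw_{i,n}f(X_{i:n})=\sum_iw_{i,n}g(X_{i:n})\ge Eg(X)\ge Ef(X).$$

(iii). For $0<u<1$, the inequality between arithmetic and geometric means gives

$$s(v)\le\frac{v(1-u)+u(1-v)}{2s(u)} .$$

Put $u=F(x)$ and $v=F_n(x)$, and integrate over $\{0<F<1\}$, outside of which $F_n=F$. The right side becomes an average of $n$ i.i.d. nonnegative variables with mean $\Lambda$. The strong law and Fatou's lemma now show that $\int s(F_n)\,dx\to\Lambda$ a.s.

The functions

$$\frac{D_n(F_n)-r_ns(F)-\varepsilon_ns(F)^2}{r_n+\varepsilon_n}$$

tend to zero pointwise. They are bounded in absolute value by $11s(F_n)+s(F)$, which converges to $12s(F)$ pointwise and in integral. By the generalized dominated convergence theorem their integrals tend to zero, and (6) completes the proof. □

**REMARKS.** The term $b_n$ in (8) absorbs the fluctuations of $F_n$, however heavy the left tail is. The term $\varepsilon_nv(1-v)$, whose form is that of Gilat and Hill, is needed only to compensate for the extreme right tail.

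Inequality (9) uses no moment assumption. For every $F$, almost surely, $G_n\to F$ uniformly, and for all large $n$, $G_n(x)\le F(x)$ at every $x$ with $1-F(x)>105r_n^2$. Example 3.4 of Gilat and Hill (1992) shows that some upper range must be excluded.

## 3. Sharpness of the moment condition and of the rate

The first theorem says more than that each regular array fails for some distribution. Each one fails for every distribution that is bounded below and violates a single moment condition.

**THEOREM 3.1.** *For every regular array there is a gauge $\Phi$ with the following property: if $X$ is bounded below and the array is one-sided for its distribution, then $E\Phi(X^+)<\infty$.*

**PROOF.** Let $C=\sup nw_{i,n}\ge1$. Choose integers $y_0=1$ and $y_{j+1}\ge2y_j$ such that

$$y_j\big(\|d_n\|+n^{-1/2}\big)\le2^{-j}\qquad\text{for }n=y_{j+1}.$$

As in de la Vallée Poussin's criterion, set $\Phi(x)=x+\sum_j(x-y_j)^+$. This function is convex, vanishes at $0$, and has $\Phi(x)/x\to\infty$. If $J$ of the $y_j$ are at most $x/2$, then $\Phi(x)\ge x(1+J/2)$ and $\Phi(2x)\le2x(3+J)\le6\Phi(x)$. So $\Phi$ is a gauge.

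By translation, assume $X\ge0$, and let $H(y)=E(X-y)^+$. Fix $j$, write $y=y_j$ and $n=y_{j+1}$, and put

$$A_i=X_i\wedge y,\qquad B_i=\big((X_i\wedge n)-y\big)^+ .$$

Both are nondecreasing functions of $X_i$. If no observation exceeds $n$, then $X_{i:n}=A_{i:n}+B_{i:n}$, and (6) applied to the $A_i$ gives

$$L_n\le\bar A_n+y\|d_n\|+C\bar B_n .$$

This event has probability tending to $1$, since $nP(X>n)\to0$. The inequalities of Chebyshev and Markov give

$$P\big(\bar A_n>EA_1+yn^{-1/2}\big)\le\tfrac14,\qquad P\big(\bar B_n>2EB_1\big)\le\tfrac12 .$$

Hence, with probability at least $\frac14-o(1)$,

$$L_n\le\mu-H(y_j)+2^{-j}+2C\big(H(y_j)-H(y_{j+1})\big).$$

Since $P(L_n<\mu)\to0$, the right side is at least $\mu$ for all large $j$. Therefore

$$H(y_{j+1})\le\Big(1-\frac1{2C}\Big)H(y_j)+2^{-j}$$

for all large $j$, and $E\Phi(X)=\mu+\sum_jH(y_j)<\infty$. □

Theorems 2.2 and 3.1 together give a necessary and sufficient condition.

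**COROLLARY 3.2.** *Let $\mathcal C$ be a family of integrable distributions, each bounded below. Some regular array gives $L_n\to_+\mu$ a.s. throughout $\mathcal C$ if and only if some gauge $\Phi$ has $E\Phi(X^+)<\infty$ throughout $\mathcal C$.*

The next theorem applies to arbitrary estimators. Its proof iterates the device of adding a rare distant atom, familiar from Bahadur and Savage (1956) and from the fixed-sample bounds of Devroye et al. (2016).

**THEOREM 3.3.** *Let $\Phi$ be a gauge, or let $\Phi(x)=x$. Suppose that statistics $T_n=T_n(X_1,\dots,X_n)$ satisfy $P(T_n<\mu)\to0$ whenever $X\ge0$ and $E\Phi(X)<\infty$. Then for some finitely supported distribution on $[0,\infty)$ and some $c>0$,*

$$\liminf_{n\to\infty}P\big(T_n\ge\mu+c\,\Phi^{-1}(n)/n\big)\ge\tfrac34. \tag{11}$$

**PROOF.** Suppose not. Let $\theta_j=2^{-j-3}$ and $Q_0=\delta_0$. Given a finitely supported $Q_{j-1}$ on $[0,\infty)$ with mean $\mu_{j-1}$, the failure of (11) provides an integer $n_j$, larger than its predecessors, such that $z_j=\Phi^{-1}(n_j)\ge2\mu_{j-1}$ and

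$$P_{Q_{j-1}}\big(T_{n_j}<\mu_{j-1}+\theta_jz_j/(2n_j)\big)>\tfrac14 .$$

Put $\pi_j=\theta_j/n_j$ and $Q_j=(1-\pi_j)Q_{j-1}+\pi_j\delta_{z_j}$. Then $\mu_j\ge\mu_{j-1}+\theta_jz_j/(2n_j)$.

The $Q_j$ converge in total variation to a distribution $Q$. All of them are dominated by the measure $\delta_0+\sum_j\pi_j\delta_{z_j}$, which integrates $\Phi$ because $\pi_j\Phi(z_j)=\theta_j$. So $Q$ integrates $\Phi$, and $\mu_j$ increases to the mean $\mu$ of $Q$.

The laws of $n_j$ observations under $Q$ and under $Q_{j-1}$ differ on any event by at most

$$n_j\sum_{i\ge j}\pi_i\le\sum_{i\ge1}\theta_i=\tfrac18 .$$

Thus $P_Q(T_{n_j}<\mu)\ge1/8$ for every $j$, a contradiction. □

For $\Phi(x)=x$, (11) says that $T_n$ is inconsistent, which recovers the impossibility mentioned in the Introduction. For gauges, it leads to lower bounds matching both terms in Theorem 2.2.

**COROLLARY 3.4.** *Let $\Phi$ be a gauge. If an array is one-sided whenever $X\ge0$ and $E\Phi(X)<\infty$, then*

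$$\liminf_{n\to\infty}\frac{n\|d_n\|}{\Phi^{-1}(n)}>0\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{\|d_n\|}{r_n}\ge\frac12 .$$

*In particular, $\|d_n\|$ is not $o(r_n+\Phi^{-1}(n)/n)$.*

**PROOF.** Apply Theorem 3.3 to $L_n$, and let the resulting distribution be supported in $[0,M]$. By (6), $L_n\le\bar X_n+M\|d_n\|$. By the central limit theorem, $\liminf P(\bar X_n\le\mu)\ge1/2$. For large $n$ this event meets the event in (11), so $M\|d_n\|\ge c\,\Phi^{-1}(n)/n$.

For a fair coin with values $0$ and $1$, one-sidedness gives $\|d_n\|\ge\mu-\bar X_n$ eventually. The law of the iterated logarithm then yields the second inequality. □

## 4. A characterization of increasing weights and the best constant

For increasing arrays, the theorem of Gilat and Hill can be replaced by a necessary and sufficient condition, and the least possible excess can be found exactly.

**THEOREM 4.1.** *An increasing array is one-sided for every distribution with $E|X|^{1+\gamma}<\infty$ if and only if*

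(i) *$\liminf_nn^{\gamma/(1+\gamma)}\|d_n\|>0$, in the case $0<\gamma<1$;*

(ii) *it is one-sided for every two-point distribution, in the case $\gamma\ge1$.*

**THEOREM 4.2.** *If an increasing array is one-sided for every two-point distribution, then for every $F$ with finite variance,*

$$\limsup_{n\to\infty}\frac{L_n-\mu}{\sqrt{2\log\log n/n}}\ \ge\ \sigma+\int_{\mathbb R}\sqrt{F(x)(1-F(x))}\,dx\quad a.s., \tag{12}$$

*where the right side may be infinite. The array (8) with $\Phi(x)=x^2$ gives equality for every such $F$.*

The proofs use three strong approximations. Let $S_n=n(\bar X_n-\mu)$, let $B$ be a standard Brownian motion, and let $Z_i$ be independent standard normal variables. Each of the following holds almost surely on a suitable probability space.

- If $X$ is bounded, then $S_n=\sigma B(n)+O(\log n)$ [Komlós, Major and Tusnády (1976)].
- If $\sigma<\infty$, then $S_n=\sigma B(n)+o(nr_n)$ [Strassen (1964)].
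- If $\sigma<\infty$, then $S_n=\sum_{i\le n}\sigma_iZ_i+O(\sqrt n)$, where the constants $\sigma_i^2\le\sigma^2$ are variances of truncations of $X-\mu$ [Major (1979)].

We also use the inequality of Anderson (1955): if $Y$ and $Y'$ are independent centered Gaussian vectors and $A$ is symmetric and convex, then $P(Y+Y'\in A)\le P(Y\in A)$.

Both theorems rest on the following lemma, which requires no smoothness of the array in $n$.

**LEMMA 4.3.** *Suppose an increasing array is one-sided for every two-point distribution. Let $F$ be nondegenerate and $0<\lambda<\Lambda$. There are constants $\beta_n\ge0$ with $\sqrt n\,\beta_n\to\infty$ such that, almost surely for all large $n$,*

$$|B(n)|\le n\beta_n \tag{13}$$

*and*

$$L_n-\bar X_n\ge\lambda\beta_n. \tag{14}$$

**PROOF.** Choose $\kappa>1$ with $\kappa\lambda<\Lambda$. First consider a coin that shows $0$ with probability $u\in(0,1)$ and $1$ otherwise, and let $v_n$ be the frequency of zeros. By (6), one-sidedness and the concavity of $d_n$, eventually

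$$v_n-u\le d_n(v_n)\le d_n(u)\max\Big\{\frac{v_n}u,\frac{1-v_n}{1-u}\Big\}=(1+o(1))\,d_n(u).$$

In particular $P(v_n-u>2d_n(u))\to0$, so the central limit theorem forces $\sqrt n\,d_n(u)\to\infty$. The approximation $n(v_n-u)=s(u)B(n)+O(\log n)$ and the symmetry of $B$ now give

$$|B(n)|\le\kappa\,n\,d_n(u)/s(u)\qquad\text{for all large }n,\text{ a.s.} \tag{15}$$

Return to $F$. For a finite set $V\subset(0,1)$, let $s_V$ be the piecewise linear interpolant of $s$ at $V\cup\{0,1\}$. By monotone convergence along dyadic grids, some $V$ has $\int s_V(F)\,dx>\kappa\lambda$. Put

$$\beta_n=\kappa\min_{u\in V}\frac{d_n(u)}{s(u)} .$$

Since $V$ is finite, $\sqrt n\,\beta_n\to\infty$, and (15) implies (13). Concavity gives $d_n\ge\kappa^{-1}\beta_ns_V$ on $[0,1]$. By Fatou's lemma, $\int s_V(F_n)\,dx>\kappa\lambda$ eventually a.s. Now (14) follows from (6). □

**PROOF OF THEOREM 4.1.**

THE CASE $0<\gamma<1$. Necessity is Corollary 3.4 with $\Phi(x)=x^{1+\gamma}$. Conversely, concavity gives $d_n(v)\ge\|d_n\|\min\{v,1-v\}$. For nondegenerate $F$, (6) and Fatou's lemma then give $L_n-\bar X_n\ge c_F\|d_n\|$ eventually a.s., with $c_F>0$. This suffices, because $\bar X_n-\mu=o(n^{-\gamma/(1+\gamma)})$ a.s. by the Marcinkiewicz–Zygmund strong law.

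THE CASE $\gamma\ge1$. Necessity is immediate. For sufficiency, let $F$ have finite variance and at least three points of support. For $x<y$,

$$F(x)(1-F(y))\le s(F(x))\,s(F(y)).$$

The inequality is strict when $0<F(x)<F(y)<1$, which occurs on a set of positive planar measure. Hoeffding's covariance formula therefore gives

$$\sigma^2=2\iint_{x<y}F(x)(1-F(y))\,dx\,dy<\Lambda^2 .$$

Apply Lemma 4.3 with $\sigma<\lambda<\Lambda$.

With Major's $\sigma_i$, the sequence $\sigma B(n)$ is distributed as $\sum_{i\le n}\sigma_iZ_i$ plus an independent centered Gaussian sequence. Anderson's inequality, applied to finite ranges of $n$ and passed to the limit, yields

$$P\Big(\Big|\sum_{i\le n}\sigma_iZ_i\Big|\le\sigma n\beta_n\text{ for all }n\ge N\Big)\ge P\big(|B(n)|\le n\beta_n\text{ for all }n\ge N\big).$$

By (13), the right side tends to $1$ as $N\to\infty$. Since $\sqrt n\,\beta_n\to\infty$, Major's approximation shows that, almost surely for all large $n$,

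$$|\bar X_n-\mu|\le\sigma\beta_n+O(n^{-1/2})\le\lambda\beta_n .$$

Together with (14), this gives $L_n\ge\mu$. □

**PROOF OF THEOREM 4.2.** Both sides vanish for degenerate $F$, so assume $\sigma>0$. Let $n_k=k!$, so that $\ell_{n_k}\sim\log k$. For any set $I$ of positive integers,

$$\sum_{k\in I}\frac1k=\infty\quad\Longrightarrow\quad\limsup_{k\in I}\frac{B(n_k)}{n_kr_{n_k}}=1\quad\text{a.s.} \tag{16}$$

This follows from the usual proof of the law of the iterated logarithm. For $0<\theta<1$, the independent events $\{B(n_k)-B(n_{k-1})>\theta n_kr_{n_k}\}$ have probabilities $k^{-\theta^2+o(1)}$, so infinitely many with $k\in I$ occur. The upper half of that law gives both $B(n_{k-1})=o(n_kr_{n_k})$ and the upper bound in (16).

Fix $0<\lambda<\Lambda$ and $0<\theta<1$, and take $\beta_n$ from Lemma 4.3. By (13) and (16), the sum of $1/k$ over those $k$ with $\beta_{n_k}<\theta r_{n_k}$ is finite. So (16) applies to $I=\{k:\beta_{n_k}\ge\theta r_{n_k}\}$, and Strassen's approximation gives

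$$\limsup_{k\in I}\frac{\bar X_{n_k}-\mu}{r_{n_k}}=\sigma\quad\text{a.s.}$$

By (14), the left side of (12) is at least $\sigma+\theta\lambda$. Let $\theta\uparrow1$ and $\lambda\uparrow\Lambda$ along sequences to obtain (12).

Finally, the array (8) with $\Phi(x)=x^2$ satisfies the hypothesis, by Theorem 2.2(i). If $\Lambda=\infty$, equality follows from (12). If $\Lambda<\infty$, then $\varepsilon_n=cn^{-1/2}=o(r_n)$, so Theorem 2.2(iii) gives $L_n-\bar X_n=(\Lambda+o(1))r_n$. The law of the iterated logarithm for $\bar X_n$ then gives equality. □

**REMARKS.** The array in (1) has $\|d_n\|\sim n^{2-\alpha}/8$. By Theorem 4.1(i), for $0<\gamma<1$ and $\alpha>2$ it works under the moment of order $1+\gamma$ exactly when $\alpha\le2+\gamma/(1+\gamma)$, endpoint included.

If $\hat\sigma_n$ is the sample standard deviation and $\theta>0$, the statistic $\bar X_n+(1+\theta)\hat\sigma_nr_n$ converges from above under finite variance, with constant $(2+\theta)\sigma$. Compared with such statistics, the use of increasing rank weights thus costs $\Lambda-\sigma$. This cost is zero only for distributions on at most two points, and it can be infinite.

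**EXAMPLE 4.4.** Let $X\ge0$ have $P(X>x)=(x\log x)^{-2}$ for large $x$. Then $\sigma<\infty$ and $\Lambda=\infty$. The sample mean converges at the rate $r_n$. By Theorem 4.2, no increasing array that is one-sided for all coins has $L_n-\mu=O(r_n)$ for this distribution.
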